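# Monotone Primal-Dual Controllers with Hidden Variables Can Approach the Optimal Step Response in Secondary Frequency Regulation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learned frequency controllers are built from monotone maps because monotonicity certifies stability. This paper asks how much transient performance that certificate costs. We extend the primal-dual design of Yu, Bansal, Jiang and You by adding auxiliary variables and multipliers to the dispatch problem, each with its own scalar monotone change of variables. The plant is the linearized swing model with a generator at every bus. Every controller in the enlarged class converges globally to nominal frequency and optimal dispatch. Now fix a network and a compact set of step disturbances with nonzero entries. For almost all dual gains, the class approximates every continuous family of responses that starts from rest and tends uniformly to the optimal dispatch. The frequency error is small for all time, and no additional communication is used. The infimum of the training loss therefore equals that of a centralized controller that knows the disturbance. If the new variables see only the gradient signal, the attainable responses are exactly the limits of regular responses obeying one strict energy inequality per bus, and the frequency nadir has a positive floor. These results concern expressiveness. They do not bound the size of the controller or analyze a training algorithm.

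## I. Introduction

Secondary control returns the frequency of a power system to its nominal value after an imbalance. Modern designs also ask it to reach the cheapest dispatch. Two families of distributed controllers do both: averaging-based integral controllers [2], and controllers that complete the swing dynamics to a primal-dual algorithm [3], [4]. Their guarantees describe where the system settles.

The route to that point matters as well. To improve it, monotone neural networks have been inserted into droop [5], averaging-based [6] and proportional-integral [7] controllers. Yu, Bansal, Jiang and You [1] explained the construction in optimization terms: the learned map is a change of variables in the dispatch problem. They also noted how little is known about where such learning can end up. The approximation theorems used in this literature show that a network can represent a monotone function. They do not compare the closed loop with what an unrestricted controller could achieve.

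Several related results address expressiveness. The integrators of a primal-dual flow may be replaced by linear passive filters [8]. Internal-model parameterizations capture all stability-preserving controllers [9], but their stability guarantee depends on the accuracy of the model. Lossless systems approximate dissipative linear systems on finite horizons, and approximate active systems if charged in advance [10]. Potential wells [11], neural oscillators [12] and port-Hamiltonian networks [13] have universality properties. These nonlinear constructions allow nonconvex energies or unrestricted couplings, so they do not certify convergence to an equilibrium that is unknown at design time. Results for circuits of monotone resistors [14] concern static maps. This leaves the question: *how much transient performance is lost by insisting on primal-dual dynamics and scalar monotone changes of variables?*

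We answer it for the plant of [1], with the optimization problem allowed to contain hidden variables. The contributions are the following.

1. **No loss from the structure.** With hidden variables local to each bus, the design approaches the centralized optimal step response and remains globally convergent on every network (Theorems 1 and 3, Corollary 1). The approximation holds for almost all dual gains, on compact sets of disturbances with nonzero entries.

2. **The exact limit of gradient-only learning.** The learned map in [1] is driven by the gradient signal alone. Under the same assumptions, we characterize the responses attainable with this restriction (Theorem 4). For fixed dual gains, the restriction can cost an arbitrarily large factor in the loss, depending on its weights (Proposition 1).

3. **Monotone realization.** Both results rest on Theorem 2. On a finite horizon, scalar monotone maps with constant primal-dual couplings can imitate a large class of Hamiltonian systems with nonconvex internal energy, starting with no stored energy.

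## II. Problem Statement

### A. Power System Model

Consider a connected network with $n$ buses and incidence matrix $C$. Every bus has a controllable injection $u_i$ and a step disturbance $p_i$. The angle differences $\tilde\theta$ and frequency deviations $\omega$ obey

$$
\dot{\tilde\theta}=C^T\omega,\qquad M\dot\omega=u-p-D\omega-CB\tilde\theta, \tag{1}
$$

where $M,D,B$ are positive diagonal matrices. This linear system is exponentially stable on the invariant subspace $\tilde\theta\in\operatorname{im}C^T$.

### B. Optimal Steady-State Objectives

The cost $F(u)=\sum_iF_i(u_i)$ is $C^2$ and strictly convex, with $F(0)=0$ and $\nabla F(0)=0$. The optimal dispatch $u^*=u^*(p)$ minimizes $F$ subject to $\mathbf 1^T(u-p)=0$. It is continuous in $p$, and $\nabla F(u^*)$ is a multiple of $\mathbf 1$. We require $\omega\to0$ and $u\to u^*$.

### C. Transient Performance Objectives

Let $\mathcal P\subset\mathbb R^n$ be compact. A *profile* is a continuous map $(t,p)\mapsto u_p(t)$ on $[0,\infty)\times\mathcal P$ such that $u_p(0)=0$ and $u_p(t)\to u^*(p)$ uniformly in $p$. It generates a trajectory $(\tilde\theta_p,\omega_p)$ of (1) from rest.

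The loss of [1] combines convergence rate, nadir and control effort:

$$
j(p,u)=\sum_{i=1}^n\Big[\rho_r\!\int_0^T\! e^{\alpha t}\omega_i^2\,dt+\rho_n\sup_{t\ge0}|\omega_i|+\frac{\rho_c}{T}\!\int_0^T\! F_i(u_i)\,dt\Big]. \tag{2}
$$

For a probability measure $\mathbb P$ on $\mathcal P$, put $J=\int j(p,u_p)\,d\mathbb P$. The benchmark is

$$
j^*(p)=\inf\{j(p,u):u\text{ continuous},\ u(0)=0,\ u(t)\to u^*(p)\}.
$$

This is a convex optimal control problem, posed for a central operator who knows $p$ and faces no structural constraint.

A profile $u$ is a *limit* of a set of profiles if, for all $\varepsilon,T'>0$, some member $u'$ satisfies

$$
\sup_{t\le T'}|u'_p-u_p|+\sup_{t\ge0}\big(|\omega'_p-\omega_p|+|\tilde\theta'_p-\tilde\theta_p|\big)\le\varepsilon\quad\text{for all }p\in\mathcal P. \tag{3}
$$

The loss $J$ is continuous under such limits.

## III. Controller Design and Analysis

We retain the prices $\lambda$, virtual angles $\tilde\phi$ and gradient signal $v$ of [1]:

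$$
\dot\lambda=\Gamma^\lambda(u-p-CB\tilde\phi),\qquad
\dot{\tilde\phi}=\Gamma^{\phi}BC^T\lambda,\qquad
v=-(\nabla F(u)+\omega+\lambda). \tag{4}
$$

The dual gains $\Gamma^\lambda,\Gamma^\phi$ are positive diagonal. Write $s(t)=\int_0^tv$ and $z=(\tilde\theta,\omega,\lambda,\tilde\phi)$, with

$$
\|z\|^2=\tilde\theta^TB\tilde\theta+\omega^TM\omega+\lambda^T(\Gamma^\lambda)^{-1}\lambda+\tilde\phi^T(\Gamma^\phi)^{-1}\tilde\phi .
$$

The controller of [1] is $u=f(s)$. A *lifted controller* is

$$
\begin{aligned}
\dot\sigma&=Gv-R(x-Kp)-A^T\mu, & x&=f(\sigma),\qquad u=G^Tx,\\
\dot\xi&=A(x-Kp), & \mu&=g(\xi),
\end{aligned} \tag{5}
$$

with constant matrices and any finite number of hidden variables.

**Assumption 1 (Admissible parameters).** The maps $f,g$ act coordinatewise. Each coordinate is a locally Lipschitz increasing bijection of $\mathbb R$ that fixes $0$. Moreover $R=R^T\succeq0$, $\ker R\subseteq\ker A$, and $G^T(\ker R)=\mathbb R^n$.

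The choice $G=I$, $R=0$, $A=0$ recovers [1].

Fix a partition of the buses into *areas*, and let a subscript $a$ denote the subvector of an area. We require $G,A,R,K$ to be block diagonal by area. When each bus is its own area, bus $i$ uses only $v_i$ and $p_i$. Both already occur locally in (4), so no communication is added. A controller is *gradient-only* if $K=0$.

### A. Primal-Dual Interpretation

Consider the problem

$$
\begin{aligned}
\min\quad&F(G^Tx)+\tfrac12\omega^TD\omega+\tfrac12(x-Kp)^TR(x-Kp)\\
\text{s.t.}\quad&G^Tx-p-D\omega-CB\tilde\theta=0,\quad G^Tx-p-CB\tilde\phi=0,\quad A(x-Kp)=0 .
\end{aligned}
$$

By Assumption 1, every injection equals $G^Tx$ for some $x\in Kp+\ker R$. The new penalty and constraint therefore leave the optimal dispatch unchanged. Equations (1), (4), (5) are the primal-dual dynamics of this problem, with the change of variables of [1] applied to $x$ and to the new multiplier $\mu$.

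### B. Stability Analysis

**Theorem 1 (Global convergence).** *Under Assumption 1, for every network and cost as in Section II, every $p$ and every initial state, the closed loop converges to an equilibrium with $\omega=0$ and $u=u^*(p)$. From rest, convergence is uniform for $p$ in compact sets, and $z$ tends to a point $z^*(p)$ that does not depend on the parameters in (5).*

In particular, the step response of a lifted controller is a profile.

### C. Flexibility of Monotone Maps

A *monotone block* is a system (5) with $K=0$, zero initial state, input $v\in\mathbb R^m$ and output $u\in\mathbb R^m$. It must satisfy Assumption 1, except for the condition on $G^T(\ker R)$. Its stored energy $S=\sum_j\int_0^{\sigma_j}f_j+\sum_k\int_0^{\xi_k}g_k\ge0$ obeys

$$
\int_0^tu^Tv=S(t)+\int_0^tx^TRx. \tag{6}
$$

Let $\mathcal J$ denote the canonical symplectic matrix.

**Theorem 2 (Monotone realization).** *Let $H:\mathbb R^m\times\mathbb R^{2N}\to[0,\infty)$ be smooth, convex in its first argument, and zero near the origin. Consider*

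$$
\dot s=v,\qquad \dot w=\mathcal J\nabla_wH(s,w),\qquad u=\nabla_sH(s,w), \tag{7}
$$

*started at the origin. Suppose its trajectories on $[0,T]$ are uniformly bounded over continuous inputs with $|v|\le L$. Then for every $\varepsilon>0$ there is a monotone block with piecewise linear maps whose output is within $\varepsilon$ of that of (7) on $[0,T]$, for all these inputs.*

No convexity in $w$ is assumed. The proof hides the nonconvexity in a fast rotation that requires almost no energy. Piecewise linear monotone maps are the functions represented by the ReLU networks of [1], [5].

## IV. Learning for Transient Improvement

### A. Attainable Transients

The *free response* is the solution of (1), (4) from rest with $u\equiv0$. It is linear in $p$.

**Assumption 2 (Disturbances).** For each area $a$:

1. $p_a\ne0$ for all $p\in\mathcal P$;
2. in the free response to any $p\in\mathbb R^n$, $v_a\equiv0$ only if $p=0$.

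Part 1 holds almost surely for a finite training set drawn from a density, as in [1]. Part 2 is generic.

**Lemma 1 (Identifiability).** *Part 2 of Assumption 2 always holds for a single area. On every connected network, for Lebesgue-almost all $(\Gamma^\lambda,\Gamma^\phi)$, it holds for every partition.*

**Theorem 3 (Every transient is attainable).** *Under Assumption 2, every profile is a limit of step responses of lifted controllers that satisfy Assumption 1, respect the partition and have piecewise linear maps.*

**Corollary 1 (Optimal loss).** *Under Assumption 2, the infimum of $J$ over these controllers equals $\int j^*(p)\,d\mathbb P$.*

### B. Gradient-Only Controllers

A profile determines $z$ and $v$ through (1), (4). Define

$$
E_a(t)=\int_0^tu_a^Tv_a .
$$

This is the revenue of area $a$ at the price $-(\omega+\lambda)$, less its output valued at marginal cost. Differentiating $\|z\|^2$ gives

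$$
\sum_aE_a(t)=-\tfrac12\|z(t)\|^2-\int_0^t\big[u^T\nabla F(u)+\omega^TD\omega+p^T(\omega+\lambda)\big]. \tag{8}
$$

Call a profile *regular* if $u_p(t)=O(t^2)$ as $t\to0$ and $z_p(t)\to z^*(p)$, both uniformly in $p$. Call it *self-financing* if it is regular and

$$
\inf\{E_a(t):t\ge t_1,\ p\in\mathcal P\}>0\quad\text{for every area $a$ and every }t_1>0. \tag{9}
$$

**Theorem 4 (Exact limit of gradient-only learning).** *Under Assumption 2, a profile is a limit of step responses of gradient-only lifted controllers if and only if it is a limit of self-financing profiles. Every such profile has $E_a\ge0$. The infimum of $J$ over gradient-only controllers equals its infimum over self-financing profiles. For a single area with $u^T\nabla F(u)$ convex, the latter problem is convex.*

The last hypothesis covers quadratic costs and the quartic costs of [1]. Related uses of convex energy constraints appear in the design of linear passive and regenerative controllers [15].

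## V. Comparison with the Original Controller

The comparison is analytic, so it covers all possible outcomes of training.

**Proposition 1 (Nadir floor).** *Fix the network, cost and dual gains, and suppose $0\notin\mathcal P$. There is $c_0>0$ such that every gradient-only controller has $\sup_{t\le1}|\omega_p(t)|\ge c_0$ for all $p\in\mathcal P$. This includes the controller of [1] with any monotone maps. In contrast, $j^*(p)\le\rho_cF(p)$.*

Under Assumption 2, the best gradient-only loss thus exceeds the best lifted loss by a factor of at least $\rho_nc_0/(\rho_c\max_{\mathcal P}F)$. This factor is unbounded as $\rho_c/\rho_n\to0$.

## VI. Conclusion

Under Assumption 2, primal-dual structure and scalar monotonicity cost nothing in the loss (2), provided hidden variables are allowed and may read the local disturbance. If they read only the gradient signal, the cost is described exactly by one energy inequality per area.

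The stability guarantee holds for every network of the form (1). The performance guarantee concerns a given network and one step from rest. Our construction uses many variables and widely separated time scales. It also infers $p$ from a short local record, which can be badly conditioned. Bounds on size and noise sensitivity, and the convergence of gradient training, remain open.

## Appendix

Symbols introduced in a proof are local to it. Finite-horizon perturbation estimates are made up to the first exit from a compact neighborhood of the limiting trajectories. The estimates then show that no exit occurs.

A *$\delta$-gate* is a smooth convex function $\varphi$ with $\varphi=0$ on $(-\infty,\delta]$ and $\varphi'=1$ on $[2\delta,\infty)$. It is *open* when its argument is at least $2\delta$.

### A. Proof of Theorem 1

Call a state a *reference point* if

$$
\begin{gathered}
\omega=0,\qquad \lambda=-\nabla F(u^*),\qquad CB\tilde\theta=CB\tilde\phi=u^*-p,\\
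G^Tx=u^*,\qquad R(x-Kp)=0,\qquad A^T\mu=0 .
\end{gathered}
$$

Such points are equilibria. By Assumption 1, one can be chosen continuously in $p$. Mark a reference point with stars and, following [1], [6], set

$$
\mathcal V=\tfrac12\|z-z^*\|^2+\sum_j\int_{\sigma_j^*}^{\sigma_j}(f_j-x_j^*)+\sum_k\int_{\xi_k^*}^{\xi_k}(g_k-\mu_k^*). \tag{10}
$$

This function is positive definite and radially unbounded. The skew terms cancel in its derivative, leaving

$$
\dot{\mathcal V}=-\omega^TD\omega-(u-u^*)^T(\nabla F(u)-\nabla F(u^*))-(x-x^*)^TR(x-x^*).
$$

Along a trajectory with $\dot{\mathcal V}\equiv0$ we have $\omega=0$, $u=u^*$ and $x-x^*\in\ker R\cap\ker G^T$. The velocity $\dot\sigma=Gv-A^T\mu$ is orthogonal to this subspace. Hence $(x(t)-x(t'))^T(\sigma(t)-\sigma(t'))=0$, and strict monotonicity makes $\sigma$ constant.

Testing $Gv=A^T\mu$ against $\ker R$ gives $v=0$, and then $A^T\mu=0$. Thus $\lambda=-\nabla F(u^*)$, and (1), (4) give the flow equations. By LaSalle's principle, every limit point is a reference point. Centering (10) at a limit point proves convergence.

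The subspace

$$
\tilde\theta\in\operatorname{im}C^T,\quad \tilde\phi\in\operatorname{im}\Gamma^\phi BC^T,\quad \sigma\in\operatorname{im}[G\ R],\quad \xi\in\operatorname{im}A
$$

is invariant and contains exactly one reference point. Indeed, $z$ is determined by the flow equations. For two candidates, the differences satisfy $\Delta x\perp\Delta\sigma$ and $\Delta\mu\perp\Delta\xi$, so they vanish.

As a function of $p$, this point has a closed graph and is locally bounded by (10). It is therefore continuous. Dini's theorem now shows that $\mathcal V\downarrow0$ uniformly over compact sets of disturbances and of initial states in the subspace. ∎

We record a consequence for later use.

**Lemma 2.** *Close (1), (4) with $\dot u=v-\zeta(t)$, with $z$ in the above subspace and $p\in\mathcal P$. If $\sup|\zeta|$ and the initial value of $(z-z^*,u-u^*)$ are small enough, this deviation stays as small as desired, uniformly in $p$. If also $\zeta\to0$ uniformly, the deviation tends to zero uniformly.*

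*Proof.* For $\zeta=0$ this is a lifted controller. Given $0<b'<b$, it does not increase $\mathcal V$, and it maps $\{\mathcal V\le b\}$ into $\{\mathcal V\le b'/2\}$ within a time independent of $p$. Apply continuous dependence on consecutive intervals of that length. For the second claim, let $b'\to0$. ∎

### B. Proof of Theorem 2

All estimates are uniform over $|v|\le L$. After multiplying $H$ by a cutoff in $w$, we may assume $H=0$ for $|w|\ge\varrho-1$, for some $\varrho$. Fix a small $c>0$.

**Step 1: Smooth the input.** Replace (7) by

$$
c\dot Y=k(s-Y)-\nabla_YH(Y,w),\qquad \dot w=\mathcal J\nabla_wH(Y,w),\qquad u=k(s-Y), \tag{11}
$$

with $Y(0)=0$. Then $\dot u=kv-(k/c)(u-\nabla_YH)$, so $u$ is bounded independently of $k$. Hence $s-Y=O(1/k)$ and $\dot Y=O(1)$. It follows that $\nabla_YH$ is Lipschitz in time, uniformly in $k$. The same equation now gives $|u-\nabla_YH|\le cL+O(1/k)$.

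By Gronwall's inequality, (11) reproduces the output of (7) within $cL+O(1/k)$. Fix $k$ large.

**Step 2: Introduce a rotational symmetry.** Identify $\mathbb R^{2N}$ with $\mathbb C^N$, so that $\mathcal J=-i$. Inner products below are real. For $Q=(Q_0,Q')\in\mathbb C\times\mathbb C^N$ with $Q_0\ne0$, let $w(Q)=Q'\bar Q_0/|Q_0|$. Then

$$
\operatorname{Im}(\bar Q^TdQ)=|Q|^2\,d(\arg Q_0)+\operatorname{Im}(\bar w^Tdw).
$$

The symplectic form therefore splits, and the Hamiltonian flow of $H(Y,w(Q))$ projects to that of $H(Y,w)$.

Define

$$
\hat H(Y,Q)=\psi(|Q|)\,H\big(Y,w(\varrho Q/|Q|)\big),
$$

extended by zero where $Q_0=0$. Here $\psi\ge0$ is smooth, compactly supported in $(0,\infty)$, and equal to $|Q|^2/\varrho^2$ near $|Q|=\varrho$. The function $\hat H$ is smooth, nonnegative, convex in $Y$, and invariant under phase rotations of $Q$. Thus

$$
\langle\mathcal JQ,\nabla_Q\hat H\rangle=0,\qquad\text{and}\qquad \langle Q,\nabla_Q\hat H\rangle=2\hat H\ \text{ near }|Q|=\varrho. \tag{12}
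$$

Its flow preserves the sphere $|Q|=\varrho$. On that sphere, the gradients of $\hat H$ and $H(Y,w(Q))$ differ by a real multiple of $Q$, which affects only the phase. So (11) can be written with $\hat H$ in place of $H$ and $\dot Q=\mathcal J\nabla_Q\hat H$.

**Step 3: Split into two convex energies.** For $a\in\mathbb R^m$ and $b\in\mathbb R$, let $\Lambda(a,b)=\frac12(|a|^2-b)_+^2$. This function is convex. With a $\delta$-gate $\varphi$, set

$$
\begin{aligned}
V&=\tfrac c2|s|^2+\tfrac k2|s-Y|^2+c\Lambda(a,b)+\varphi\big(\kappa b+\tfrac\Omega2(|Q|^2-\varrho^2)+\hat H(Y,Q)\big),\\
W&=c\Lambda(a',b')+\varphi\big(\kappa b'+\tfrac\Omega2(|P|^2-\varrho^2)\big).
\end{aligned}
$$

Consider the system

$$
\begin{gathered}
\dot s=v,\qquad c\dot Y=-\nabla_YV,\qquad \dot Q=2\mathcal J\nabla_PW,\qquad \dot P=2\mathcal J\nabla_QV,\\
c\dot a=cv-\nabla_aV,\quad c\dot b=-\partial_bV,\quad c\dot a'=cv-\nabla_{a'}W,\quad c\dot b'=-\partial_{b'}W,\\
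u=\nabla_sV+\nabla_aV+c\dot a' .
\end{gathered} \tag{13}
$$

Initially $Q=P=(\varrho,0)$ and all other variables vanish. Both energies and their gradients vanish there. We choose $\kappa$, then $\delta$, then $\Omega$.

*The variable $b$ holds a reserve.* Choose $\eta>0$ so that $H$ vanishes near $\{|Y|\le\eta\}\times\{0\}$. Let $t_1$ be the first time at which $|s|=\eta$.

If $\kappa=0$, then $\dot b=(|a|^2-b)_+$ and $\dot a=v-2\dot b\,a$. Hence $|a|\le LT$ and $|s-a|\le2LTb$. Since $|s|\ge\eta/2$ on $[t_1-\eta/(2L),t_1]$,

$$
b(t_1)\ge\frac{\eta}{2L}\Big[\big(\tfrac\eta2-2LTb(t_1)\big)_+^2-b(t_1)\Big].
$$

This forces $b\ge2b_0$ on $[t_1,T]$, for a constant $b_0>0$. The gate perturbs $\dot b$ by at most $\kappa/c$. For small $\kappa>0$ we therefore have $b,b'\ge b_0$ on $[t_1,T]$, whatever the gates do. Fix such a $\kappa$ and put $\delta=\kappa b_0/4$.

*Before $t_1$.* By uniqueness, $(a,b,Q)=(a',b',P)$, $|Y|\le\eta$, and $Q$ moves on the circle $w(Q)=0$ in the sphere. The function $\hat H$ vanishes nearby, and $Y$ agrees with (11). This also covers inputs for which $|s|$ never reaches $\eta$.

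*After $t_1$.* While both gates are open, $(a,b)=(a',b')$ and

$$
\dot Q=2\Omega\mathcal JP,\qquad \dot P=2\Omega\mathcal JQ+2\mathcal J\nabla_Q\hat H .
$$

By (12), $\langle Q,P\rangle=\varrho^2$ is conserved. We use a rotating-wave argument. Multiply $Q$ and $P$ by $e^{-2\Omega\mathcal J(t-t_1)}$, keep their names, and put $\Delta=2\Omega(P-Q)-\nabla_Q\hat H$. Then $\Delta(t_1)=0$ and

$$
\dot Q=\mathcal J(\nabla_Q\hat H+\Delta),\qquad
\dot\Delta=-4\Omega\mathcal J\Delta-\nabla^2_{QQ}\hat H\,\mathcal J\Delta+\Theta(s,Y,Q),
$$

where $\Theta$ is smooth and independent of $\Omega$.

Since $\mathcal J$ is skew, Gronwall's inequality bounds $\Delta$ independently of $\Omega$. Thus $\Theta$ is uniformly Lipschitz in time, and integration by parts gives

$$
\int_{t_1}^te^{-4\Omega\mathcal J(t-t')}\Theta\,dt'=O(1/\Omega).
$$

Variation of constants and a second use of Gronwall's inequality give $\Delta=O(1/\Omega)$. So $(Y,Q)$ follows the system of Step 2 within $O(1/\Omega)$.

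It remains to check that the gates stay open. Conservation of $\langle Q,P\rangle$ and (12) yield

$$
\begin{aligned}
\tfrac\Omega2(|P|^2-\varrho^2)&=\tfrac14\langle P,\nabla_Q\hat H+\Delta\rangle=\tfrac12\hat H+O(1/\Omega),\\
\tfrac\Omega2(|Q|^2-\varrho^2)&=-\tfrac14\langle Q,\nabla_Q\hat H+\Delta\rangle=-\tfrac12\hat H+O(1/\Omega).
\end{aligned}
$$

Both gate arguments therefore equal $\kappa b+\frac12\hat H+O(1/\Omega)\ge4\delta-O(1/\Omega)$. For large $\Omega$ they remain open. In both phases $u=k(s-Y)+cs+cv$, so this step adds an error of at most $cL(T+1)+O(1/\Omega)$.

*Convexity.* The function $W$ is convex. On a ball of values of $Y$ that contains the trajectories in its interior, let $c_1$ bound $\nabla^2\hat H$. Since $\nabla^2_{YY}\hat H\succeq0$, the Hessian of the gate argument in $V$ is at least $-c_1^2/(\Omega-c_1)$ times the projection onto $Y$. Also $0\le\varphi'\le1$ and $\varphi''\ge0$. For large $\Omega$, the strongly convex quadratic in $(s,Y)$ absorbs this negative term. So $V$ is convex on a convex neighborhood of the trajectories. Fix such an $\Omega$.

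**Step 4: Separate the coordinates.** Move the origin to the initial state, and put $X=(s,Y,a,b,Q)$ and $Z=(a',b',P)$. System (13) has the form

$$
\begin{aligned}
\dot X&=G_0v-R_0\nabla V-A_0^T\nabla W, & \dot Z&=A_0\nabla V+A_1\zeta,\\
u&=G_0^T\nabla V+G_1^T\zeta, & \zeta&=G_1v-A_1^T\nabla W .
\end{aligned} \tag{14}
$$

Here $G_0v=(v,0,v,0,0)$ and $G_1v=(\sqrt c\,v,0)$. The matrix $R_0$ is $c^{-1}$ times the projection onto $(Y,a,b)$. The matrix $A_0$ acts as $2\mathcal J$ from the $Q$ to the $P$ coordinates, and $A_1$ is $c^{-1/2}$ times the inclusion of $(a',b')$.

On a compact convex neighborhood of the trajectories, approximate $V$ uniformly by a soft maximum of finitely many tangent planes, as in [16]. When differentiable convex functions converge to a differentiable convex function on an open set, their gradients converge uniformly on compact subsets [17, Thm. 25.7]. We may therefore subtract the affine part at the origin, which tends to zero, and replace $V$ with arbitrarily small error by

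$$
V_1(X)=\vartheta\log\sum_j\gamma_je^{l_j^TX/\vartheta},\qquad \gamma_j>0,\quad\sum_j\gamma_j=1,\quad\sum_j\gamma_jl_j=0 .
$$

Add a scalar state $r$ and define

$$
\tilde V(X,r)=\sum_j\gamma_j\big(\vartheta e^{\sigma_j/\vartheta}-\sigma_j\big),\qquad \sigma_j=l_j^TX-r .
$$

Let $r(0)=0$ and $\nu\dot r=-\partial_r\tilde V=e^{(V_1-r)/\vartheta}-1$. Since $V_1(X(t))$ has bounded derivative, scalar comparison gives $V_1-r=O(\nu)$. Hence

$$
\nabla_X\tilde V=e^{(V_1-r)/\vartheta}\nabla V_1=\nabla V_1+O(\nu).
$$

Treat $W$ in the same way and fix $\nu$ small. The enlarged system still has the form (14): $R_0$ gains a diagonal entry $1/\nu$, $A_1$ gains a column with entry $\nu^{-1/2}$, and $G_1$ gains a zero row.

Next make $\zeta$ a state, with $\zeta(0)=0$ and $\nu'\dot\zeta=G_1v-A_1^T\nabla\tilde W-\zeta$. It stays bounded as $\nu'\to0$, and $Z+\nu'A_1\zeta$ satisfies the previous equation up to $O(\nu')$. So $X$ and $Z$ converge. The signal $\nabla\tilde W$ is Lipschitz in time, and the filtered input has norm at most $L$. The output error is therefore at most $2\|G_1\|^2L+o(1)=2cL+o(1)$.

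In the enlarged coordinates, $\nabla\tilde V=U^Tf(UX)$ and $\nabla\tilde W=U'^Tg(U'Z)$ for constant matrices $U,U'$. All the scalar maps have the form $\gamma_j(e^{\cdot/\vartheta}-1)$. Taking $\sigma=(UX,\nu'\zeta)$, $x=(f(UX),\zeta)$ and $\xi=U'Z$ gives (5) with

$$
G=\begin{bmatrix}UG_0\\G_1\end{bmatrix},\qquad R=\operatorname{diag}(UR_0U^T,I),\qquad A=U'\,[A_0U^T\ \ A_1].
$$

Finally, add a small positive multiple of $A^TA$ to $R$, and replace the maps by strictly increasing piecewise linear interpolants through $0$. Both changes are regular perturbations. The result is a monotone block whose error exceeds $cL(T+4)$ by an arbitrarily small amount. Since $c$ was arbitrary, the theorem follows. ∎

### C. Proof of Lemma 1

The free response has $\dot v(0)=(M^{-1}+\Gamma^\lambda)p$, which settles the case of one area.

In general, $\ddot\lambda=-\mathcal L\lambda$ with $\mathcal L=\Gamma^\lambda CB\Gamma^\phi BC^T$, $\lambda(0)=0$ and $\dot\lambda(0)=-\Gamma^\lambda p$. Suppose $v_i\equiv0$. Then $\lambda_i=-\omega_i$ converges. As $\lambda_i$ is a linear function plus sinusoids, it vanishes identically.

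Its odd derivatives at $0$ give $e_i^T\mathcal L^k\Gamma^\lambda p=0$ for all $k\ge0$. The matrices $\mathcal L^k\Gamma^\lambda$ are symmetric, so $p\perp\mathcal L^ke_i$. Hence $p=0$ whenever $(\mathcal L,e_i)$ is controllable.

The controllability determinant is a polynomial in the gains, so it suffices to show that it is not identically zero. Take a spanning tree rooted at $i$ and give the other lines zero gain. For a bus $j$ at depth $d_j$, set $\Gamma_j^\lambda=\nu^{-d_j}$. Give the line to its parent the weight $B^2\Gamma^\phi=c_j\nu^{d_j}$, with distinct $c_j>0$, and put $c_i=0$.

As $\nu\to0$, row $j$ of $\mathcal L$ tends to $c_j(e_j-e_{\mathrm{parent}(j)})^T$, and row $i$ tends to zero. The limit is triangular with simple eigenvalues $c_j$. The left eigenvector $l$ for $c_j$ is supported on the path from $j$ to $i$. It satisfies $l_k=c_{k'}l_{k'}/(c_k-c_j)$, where $k'$ is the child of $k$ on that path. Thus $l_i\ne0$. The Hautus test gives controllability of the limit, and hence of $\mathcal L$ for small $\nu$. ∎

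### D. Proof of Theorem 3 and of Sufficiency in Theorem 4

Fix a profile and the tolerances in (3). For Theorem 4, assume the profile is self-financing. Every estimate is uniform in $p\in\mathcal P$, and every signal constructed is continuous in $(t,p)$.

The controller will have the form $u=\beta s+y$, where $y$ comes from one monotone block per area. The blocks produce the transient, transfer the load to the integrator $\beta s$, and then discard their energy. The Lyapunov function (10) controls everything after that.

**Step 0: Regularize (Theorem 3 only).** Multiply $u_p$ by a cutoff that vanishes near $t=0$. After a large time $t_0$, use

$$
u=u^*+e^{t_0-t}c_p-\nu(\lambda-\lambda^*),
$$

with $c_p$ chosen to keep $u$ continuous. This feedback makes the $(\lambda,\tilde\phi)$ subsystem exponentially stable on its invariant subspace. The energy of that subsystem is bounded independently of $\nu\le1$.

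For large $t_0$ and then small $\nu$, the change in $u$ is uniformly small. By stability of (1), so is the change in $(\tilde\theta,\omega)$. We may therefore assume that the profile is regular.

**Step 1: Normalize the tail and the start.** After a large time $T_0\ge T'$, use $\dot u=v$. Along this tail, $s-u$ and $E_a-\frac12|u_a|^2$ are constant. By Lemma 2, the profile changes little, $s$ and $E_a$ are bounded, and (9) survives if it held. Moreover, a small change of $u$ on $[0,T_0]$, followed by the same feedback, changes $u,z,s,E_a$ uniformly little on $[0,\infty)$.

Let $d=(M^{-1}+\Gamma^\lambda)p$. Each $|d_a|$ is bounded away from zero, and $v=td+O(t^2)$. Add $\gamma td$ to $u$ on $[0,T_0]$ and call the result $\bar u$. For small $t$, this changes $v$ by $O(\gamma t)$ and changes $E_a$ by

$$
\tfrac13\gamma t^3\big(|d_a|^2+O(\gamma+t)\big).
$$

The change is positive on an initial interval that is independent of small $\gamma$. Beyond that interval, the margin in (9) absorbs it. Fix $\gamma>0$ small.

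Let $\psi(t)\in[0,1]$ be continuous, with $\psi=0$ for $t\le\eta$ and $\psi=1$ for $t\ge2\eta$. On $[0,T_0]$ use

$$
u=\beta s+y,\qquad y=(1-\psi)\beta e^{-t}s+\psi\bar u .
$$

Afterwards use $\dot u=v$ and define $y=u-\beta s$.

There is $t_1>0$, independent of small $\eta$ and $\beta$, such that $v/t$, $2s/t^2$ and $\bar u/(\gamma t)$ are all close to $d$ on $(0,t_1]$. Hence $y_a^Tv_a>0$ there. Put

$$
W_a(t)=\int_0^ty_a^Tv_a=E_a(t)-\tfrac\beta2|s_a(t)|^2 .
$$

This function is bounded, and positive on $(0,t_1]$. In the self-financing case it is also bounded away from zero on $[t_1,\infty)$, once $\eta$ and $\beta$ are small.

Fix such an $\eta<t_1/2$. In the free response, $s_a(t)=\Phi_a(t)p$ with $\Phi_a$ analytic. Take a smooth nonzero function $\chi_0\ge0$ supported in $(0,\eta/2)$. By Assumption 2, the matrix $\int\chi_0\Phi_a^T\Phi_a$ is invertible. Define

$$
\chi_a=\Big(\int\chi_0\Phi_a^T\Phi_a\Big)^{-1}\chi_0\Phi_a^T,\qquad q_a(p)=\int\chi_as_a\,dt .
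$$

On $[0,\eta]$ we have $u=\beta(1+e^{-t})s$. As $\beta\to0$, the map $q_a$ therefore tends to the identity in $C^1$ on a ball containing $\mathcal P$. Fix $\beta\in(0,1)$ small enough that each $q_a$ is injective on $\mathcal P$.

**Step 2: Transfer the load.** Put $\tilde u=u-u^*$ and $r=u^*-\beta(s-\tilde u)$. Along the tail of Step 1, $r$ is constant. From a time $T_1\ge T_0$ on, use $\dot u=v-\ell r$ instead. Then $\dot r=-\beta\ell r$ and $y=r+(1-\beta)\tilde u$, so

$$
y_a^Tv_a=\frac{d}{dt}\Big[r_a^T\tilde u_a+\frac{1-\beta}2|\tilde u_a|^2\Big]+\ell|r_a|^2+\ell\,r_a^T\tilde u_a .
$$

By Lemma 2, $\sup_{t\ge T_1}|\tilde u|\to0$ as $T_1\to\infty$ and $\ell\to0$. Meanwhile $\int_{T_1}^\infty\ell|r|=|r(T_1)|/\beta$ is fixed. So $W_a$ falls below $W_a(T_1)$ by an arbitrarily small amount, and its properties from Step 1 persist.

Fix $T_1$ and $\ell$ accordingly. As $t\to\infty$, we now have $z\to z^*$ and $\beta s\to u^*$, and $W_a$ converges uniformly.

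**Step 3: Supply energy (Theorem 3 only).** Give each block a second port, with input $\hat v_a$ and output $\hat y_a$. Connect it by

$$
\dot{\hat s}=\hat v=\kappa p-\hat s-\hat y,\qquad \hat s(0)=0. \tag{15}
$$

Prescribe $\hat y=(1-\psi)\beta e^{-t}\hat s+\frac12\psi(\kappa p-\hat s)$. Since $\eta$ is small, $\hat y$ and $\hat v$ are positive scalar multiples of $\kappa p$ for $t>0$. The multiples do not depend on $\kappa$. Also $\hat s\to\kappa p$ exponentially.

Add $\int_0^t\hat y_a^T\hat v_a$ to $W_a$. This term is increasing and proportional to $\kappa^2|p_a|^2$. For large $\kappa$, the sum is bounded away from zero on $[t_1,\infty)$.

For both theorems, $W_a(t)$ is now positive for $t>0$ and converges uniformly to a positive continuous limit $W_a(\infty)$.

**Step 4: Discard the surplus.** Take a small $\varepsilon_1<\frac12\min_{a,p}W_a(\infty)$. Choose $T_2\ge T_1$ so that, for $t\ge T_2$,

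$$
|W_a(t)-W_a(\infty)|<\varepsilon_1,\qquad \|z-z^*\|^2+\beta|s-u^*/\beta|^2+|\hat s-\kappa p|^2<\varepsilon_1. \tag{16}
$$

For Theorem 4, hatted terms are omitted here and below.

Add a scalar port connected by $\check v_a=-\check y_a$. Prescribe $\check y_a$ to be supported in $[T_2,T_3]$, where $T_3=T_2+1$, with $\int\check y_a^2=W_a(\infty)-2\varepsilon_1$.

Stack the ports of area $a$ as $\mathbf v_a,\mathbf y_a$, and let $\mathbf s_a=\int_0^t\mathbf v_a$. Then $\mathbf y_a=\beta e^{-t}\mathbf s_a$ on $[0,\eta]$, and

$$
\int_0^t\mathbf y_a^T\mathbf v_a>0\quad(0<t\le T_3),\qquad \int_0^{T_3}\mathbf y_a^T\mathbf v_a<3\varepsilon_1. \tag{17}
$$

**Step 5: Generate these signals by Hamiltonian systems.** Since $q_a$ is injective on the compact set $\mathcal P$, the signal $\mathbf y_a-\beta e^{-t}\mathbf s_a$ is a continuous function of $(t,q_a(p))$. Approximate it uniformly for $t\le T_3$ by a smooth, compactly supported function $h_a$ that vanishes for $t\le\eta/2$.

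The closed loop with

$$
\mathbf y_a=\beta e^{-t}\mathbf s_a+h_a(t,q_a),\qquad q_a=\int_0^t\chi_as_a, \tag{18}
$$

is unchanged on $[0,\eta/2]$, and is a regular perturbation afterwards. So (17) persists, as does the second inequality of (16) at $T_3$.

Drop the area index and pad $\chi$ with zero columns for the extra ports. On the phase space $w=(\tau,q;\pi_0,\pi)$, take a $\delta$-gate $\varphi$ and set

$$
H=\varphi(\mathcal E),\qquad \mathcal E=\pi_0+\tfrac\beta2e^{-\tau}|\mathbf s|^2+\pi^T\chi(\tau)\mathbf s+h(\tau,q)^T\mathbf s .
$$

Here $\tau$ is a clock, $\pi_0$ is an energy tank in the spirit of [10], [18], and $(q,\pi)$ is a classical version of von Neumann's measuring pointer [19]. Hamilton's equations are

$$
\dot\tau=\varphi',\qquad \dot q=\varphi'\chi\mathbf s,\qquad \dot\pi=-\varphi'(\partial_qh)^T\mathbf s,\qquad \dot\pi_0=-\varphi'\partial_\tau\mathcal E .
$$

Since $0\le\varphi'\le1$, they bound the four variables in turn. The function $H$ is nonnegative, convex in $\mathbf s$ and zero near the origin. So Theorem 2 applies on $[0,T_3]$.

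We have $\pi=0$ while $\tau\le\eta/2$, and $\chi(\tau)=0$ afterwards. Therefore

$$
\mathbf y=\varphi'(\mathcal E)\,(\beta e^{-\tau}\mathbf s+h),\qquad \dot{\mathcal E}=(\beta e^{-\tau}\mathbf s+h)^T\mathbf v .
$$

On $[0,\eta/2]$ we have $h=0$. Whatever the gates do, integration by parts gives

$$
\mathcal E\ge\tfrac\beta2e^{-t}|s_a|^2\ge c\,t^4,
$$

with $c>0$ independent of $\delta$. So all gates are open from a time $O(\delta^{1/4})$ until $\eta/2$.

While they remain open, the closed loop converges to that of (18) as $\delta\to0$, and $\mathcal E$ converges to the integral in (17). That integral is bounded away from zero on $[\eta/2,T_3]$. For small $\delta$, the gates therefore stay open until $T_3$. Fix such a $\delta$.

**Step 6: Assemble the controller.** Choose $L$ larger than all port inputs. Replace each Hamiltonian system by a monotone block from Theorem 2. The Hamiltonian output on $[0,t]$ depends Lipschitz continuously on $\mathbf s|_{[0,t]}$ in the supremum norm. Each port input is a locally Lipschitz function of the states and outputs. By Gronwall's inequality, the closed-loop error on $[0,T_3]$ can be made arbitrarily small.

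Collect the blocks into one, with input matrix $[G_1\ G_2\ G_3]$ for the three kinds of port. Add the primal variables $x'=\beta s$ and $x''=\hat s$, so that $u=G_1^Tx+x'$. The connections (15) and $\check v=-\check y$ give exactly (5) for the penalty

$$
\tfrac12x^TRx+\tfrac12|x''-\kappa p+G_2^Tx|^2+\tfrac12|G_3^Tx|^2,
$$

with $Kp=(0,0,\kappa p)$. For Theorem 4, $K=0$. The variable $x'$ is unpenalized, so Assumption 1 holds. All couplings stay within areas.

Center (10) at the reference point with $z=z^*$, zero block state, $x'=u^*$ and $x''=\kappa p$. By (6) and (17), each block stores $O(\varepsilon_1)$ at time $T_3$. Together with (16), this gives $\mathcal V(T_3)=O(\varepsilon_1)$, with a constant depending only on the number of areas.

Hence $\|z-z^*\|^2=O(\varepsilon_1)$ for all $t\ge T_3$. The physical state of the original profile is also close to its limit there, since $T_0$ was large. This proves (3). ∎

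### E. Proof of Corollary 1

Step responses are profiles, which gives the lower bound.

For the upper bound, write $u=(1-e^{-t})u^*(p)+\hat u$, with $\hat u$ continuous and vanishing at $0$ and at infinity. The loss is continuous in $p$ for fixed $\hat u$, and convex in $\hat u$ for fixed $p$. So $j^*$ is upper semicontinuous, and is a decreasing limit of continuous functions $\bar j>j^*$.

For each such $\bar j$, there are finitely many $\hat u^k$ whose open sets $\{p:j<\bar j\}$ cover $\mathcal P$. Combining them by a partition of unity gives a profile with $j(p,u_p)<\bar j(p)$. Now apply Theorem 3 and monotone convergence. ∎

### F. Remainder of the Proof of Theorem 4

In a gradient-only controller, each area is a monotone block. So (6) gives $E_a\ge0$, and this inequality passes to limits. The response is regular: convergence follows from Theorem 1, and $v=O(t)$ gives $u=O(t^2)$.

Add local variables $x_0=\sigma_0$ with $\dot\sigma_0=\nu v-x_0$, and add $\nu x_0$ to $u$. The new controller is gradient-only. By (6),

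$$
E_a(t)\ge\int_0^t|x_{0,a}|^2,\qquad x_0=\tfrac\nu2t^2(M^{-1}+\Gamma^\lambda)p+O(t^3).
$$

Its response is therefore self-financing.

As $\nu\to0$, this response converges to the original one on finite horizons. The original limit state, with $x_0=0$, remains a reference point, so (10) extends the convergence to all time. Thus every gradient-only response is a limit of self-financing profiles. Appendix D gives the converse, and equality of the infima follows.

Finally, $z$ is affine in $u$. If $u^T\nabla F(u)$ is convex, the right side of (8) is concave in $u$. For one area, the self-financing profiles then form a convex set, and $J$ is convex on it. ∎

### G. Proof of Proposition 1

Let $W=\sup_{t\le1}|\omega(t)|$. The constants below do not depend on the controller. Integrating (1) gives $\int_0^t(u-p)=O(W)$ for $t\le1$. Integration by parts in (4) then gives $\lambda=O(W)$ on $[0,1]$.

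Since $\sum_aE_a(1)\ge0$, identity (8) implies $\int_0^1u^T\nabla F(u)=O(W)$. Convexity gives $F(u)\le u^T\nabla F(u)$, so Jensen's inequality yields

$$
F\big(p+O(W)\big)=F\Big(\int_0^1u\Big)\le O(W).
$$

As $F$ is positive on the compact set $\mathcal P$, $W$ is bounded away from zero.

For the second claim, raise $u$ from $0$ to $p$ quickly, hold it until time $T$, and then move it slowly along the segment to $u^*(p)$. Every point of that segment gives an equilibrium of (1) with $\omega=0$. By exponential stability, $\sup_t|\omega|$ can be made arbitrarily small. The loss (2) then tends to $\rho_cF(p)$. ∎
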